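\documentclass[a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}

\newcommand{\game}{\mathcal{G}}
\newcommand{\owner}{\mathcal{P}}
\newcommand{\R}{\mathrel{R}}
\newcommand{\stut}{\eqsim}
\newcommand{\winner}{\sim_w}

\begin{document}

\title{A Short Proof that Stuttering Equivalence Preserves Winners in Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cranen, Keiren and Willemse showed that in finite parity games,
divergence-sensitive stuttering equivalence is strictly finer than having the
same winner. We give a short proof that constructs no strategy and no quotient:
two opposing strategies are played against each other, one equivalence class at
a time. Apart from the definitions, the proof uses only determinacy. We take
bisimulations to be equivalence relations, as the original proof does, and show
that this cannot be dropped. With one step changed, and with memoryless
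determinacy, the argument also covers governed stuttering bisimilarity.
\end{abstract}

\section{Introduction}

In a parity game~\cite{EJ91,Zie98}, two players steer a token through a finite
graph forever. Each vertex has an owner, who picks the next edge, and a
priority; the least priority seen infinitely often decides who wins. The games
that arise in model checking are large, so it is attractive to merge vertices
before solving them. For this to be sound, merged vertices must have the same
winner.

Cranen, Keiren and Willemse~\cite[Theorem~1]{CKW11} established this property
for \emph{stuttering equivalence}~\cite{BCG88,dNV95}. Their proof turns a
winning strategy at one vertex into a winning strategy at an equivalent vertex.
The new strategy works out from the history where the old one might go, selects
a target class and a target vertex, and approaches the target with the help of
two auxiliary orderings. One lemma then matches finite paths, and a second deals
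with infinite ones.

The same authors later extended the result to \emph{governed} stuttering
bisimilarity~\cite{CKW12,CKW18}. The proof
in~\cite[Theorem~28 of the arXiv version]{CKW18} translates a winning strategy
into a history-dependent strategy on the quotient game, and then appeals to
determinacy. In related work, Gazda and Willemse~\cite{GW18} derive preorders on
parity games from relations on plays, and Krook et al.~\cite{KMMF22} construct
controllers from stutter quotients of systems with disturbances.

The effort in the two proofs just described goes into translating a strategy,
which must be prepared for every behaviour of the opponent. This can be avoided.
If equivalent vertices had different winners, we would be \emph{given} a
strategy for each player, and a single pair of matching plays would yield a
contradiction. Such a pair is easy to find: in each class, the owner's strategy
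moves in one play, and we copy the result to the other.

The ingredients are not new. Copying moves between two boards is the classical
copycat argument, familiar from game semantics~\cite{AJ94} and from the
composition of strategies in simulation games~\cite{FW05}. Matching paths block
by block goes back to Browne, Clarke and Grumberg~\cite{BCG88}. Our contribution
is the observation that, combined, they make the translation of strategies
unnecessary; we are not aware of an earlier proof of the theorem along these
lines. We prove the theorem of~\cite{CKW11} in this way, for finite games and
with bisimulations taken to be equivalence relations (see
Remark~\ref{rem:equivalence}). We then adapt the proof to the governed case.

\paragraph{Structure.} Section~\ref{sec:preliminaries} fixes notation. The new
proof consists of Lemma~\ref{lem:plays} and Theorem~\ref{thm:main} in
Section~\ref{sec:stuttering}, which also explains how strategies are recovered
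from a quotient. Section~\ref{sec:governed} treats governed stuttering
bisimilarity, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

We follow the conventions of~\cite{CKW11}. The players are $0$ (even) and $1$
(odd).

\begin{definition}
A \emph{parity game} $\game=(V,\to,\Omega,\owner)$ consists of a finite set $V$
of vertices, an edge relation $\to$ in which every vertex has a successor, a
priority function $\Omega\colon V\to\mathbb{N}$, and an owner function
$\owner\colon V\to\{0,1\}$.
\end{definition}

\paragraph{Paths.} A \emph{path} is a non-empty sequence of vertices, each
joined to the next by an edge. A \emph{play} is an infinite path. Player $0$
wins a play if the least priority occurring infinitely often on it is even, and
player $1$ wins it otherwise.

\paragraph{Strategies.} A \emph{strategy} $\phi$ for player $i$ is a partial
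function that maps finite paths ending in a vertex of $i$ to successors of that
vertex. It is \emph{memoryless} if it depends on the last vertex only. A path is
\emph{consistent} with $\phi$ if it makes the move prescribed by $\phi$ after
every proper prefix on which $\phi$ is defined. Since every vertex has a
successor, each consistent finite path extends to a consistent play.

\paragraph{Winner.} A strategy for $i$ is \emph{winning from} $v$ if $i$ wins
all plays from $v$ that are consistent with it. If there is such a strategy,
then $v$ is \emph{won by} $i$. Parity games are \emph{determined}: every vertex
is won by exactly one player. Moreover, that player has a memoryless winning
strategy from it~\cite{EJ91,Zie98}. We use no other outside result, and
Theorem~\ref{thm:main} does not need memorylessness.

\section{Stuttering Equivalence}
\label{sec:stuttering}

Fix a parity game $(V,\to,\Omega,\owner)$. The two relations to be compared are
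the following.

\begin{definition}
Vertices $v$ and $v'$ are \emph{winner equivalent}, written $v\winner v'$, if
one player wins both.
\end{definition}

\begin{definition}\label{def:stut}
An equivalence relation $R$ on $V$ is a \emph{stuttering bisimulation} if each
of its classes $C$ satisfies the following conditions.
\begin{description}
\item[(S1)] All vertices of $C$ have the same priority and the same owner.
\item[(S2)] If some vertex of $C$ starts a play that stays in $C$, then every
  vertex of $C$ does.
\item[(S3)] If some vertex of $C$ has an edge into a class $D\neq C$, then every
  vertex of $C$ starts a finite path whose last vertex is in $D$ and whose other
  vertices are in $C$.
\end{description}
Vertices $v$ and $v'$ are \emph{stuttering bisimilar} (or \emph{stuttering
equivalent}), written $v\stut v'$, if some stuttering bisimulation relates them.
\end{definition}
These are the three clauses of~\cite[Definition~5]{CKW11}, stated per class.
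We return to the requirement that $R$ is an equivalence after the proof.

The plan is to grow two plays side by side, one for each player's strategy. In
a class owned by one player, the other player's strategy has no say, so its play
is free to follow.

\begin{lemma}\label{lem:plays}
Let $R$ be a stuttering bisimulation with $v_0\R v_1$, and let $\phi_0$ and
$\phi_1$ be strategies for players $0$ and $1$. Then there are plays $p^0$ and
$p^1$, with $p^i$ starting in $v_i$ and consistent with $\phi_i$, on which the
same priorities occur infinitely often.
\end{lemma}
\begin{proof}
We start with $p^0=\langle v_0\rangle$ and $p^1=\langle v_1\rangle$ and extend
these paths in rounds. At the start of a round, each is consistent with its
strategy, and both end in the same class $C$. Let $i$ be the owner of $C$.
Continue $p^i$ consistently with $\phi_i$ for as long as it is in $C$.
\begin{enumerate}
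\item If it never leaves $C$, use (S2) to continue $p^{1-i}$ inside $C$ forever,
  and stop.
\item If it steps into a class $D\neq C$, use (S3) to continue $p^{1-i}$ through
  $C$ into $D$, and start the next round.
\end{enumerate}
Every move added to $p^{1-i}$ starts in a vertex of player $i$, so $p^{1-i}$
remains consistent with $\phi_{1-i}$.

Each round lengthens both paths. Hence, whether or not the construction stops,
it yields two plays, consistent with $\phi_0$ and $\phi_1$ respectively. They
pass through the same classes in the same order, and if one stays in a class
forever, so does the other. By (S1), the same priorities occur infinitely often
on both. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Stuttering bisimilarity is strictly finer than winner equivalence:
${\stut}\subseteq{\winner}$ in every parity game, and in some games the
inclusion is proper.
\end{theorem}
\begin{proof}
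Suppose two stuttering bisimilar vertices are not winner equivalent. By
determinacy we can name them $v_0$ and $v_1$ so that each player $i$ has a
winning strategy $\phi_i$ from $v_i$. Of the plays given by
Lemma~\ref{lem:plays}, $p^0$ is then won by $0$ and $p^1$ by $1$. This is
impossible, as the same priorities occur infinitely often on both.

For strictness, take two vertices with priorities $0$ and $2$, each having a
self-loop as its only edge. Player $0$ wins both, but (S1) separates them. \qed
\end{proof}

This completes the proof. The rest of this section relates it to two further
aspects of~\cite{CKW11}.

\begin{remark}\label{rem:equivalence}
The definition in~\cite{CKW11} asks only that $R$ is symmetric and that
$v\R v'$ implies the following:
\begin{itemize}
\item $v$ and $v'$ have the same priority and owner;
\item both or neither diverge, where $x$ \emph{diverges} if it starts a play
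  all of whose vertices are related to $x$;
\item for each edge $v\to u$, either $v\R u$ and $u\R v'$, or $v'$ reaches, by
  zero or more edges between related vertices, a vertex $w$ with an edge
  $w\to u'$ such that $v\R w$ and $u\R u'$.
\end{itemize}
For an equivalence $R$, these clauses are exactly (S1)--(S3). The proof
in~\cite{CKW11} takes as given that $\stut$ is an equivalence satisfying them,
and our proof applies to every such relation.

If all symmetric relations are admitted, the statement is false. Let player $0$
own six vertices $a_0,\dots,a_3,c,z$, with edges $a_k\to a_{k+1}$ (indices
modulo $4$) and $x\to z$ for every vertex $x$. Give $z$ priority $1$ and the
others priority $0$. Let $R$ consist of $(z,z)$ and all pairs over
$\{a_0,\dots,a_3,c\}$ other than the pairs $(a_k,a_{k+2})$. Only $z$ diverges,
and edges to $z$ match each other. For $a_k\R v'$, the edge $a_k\to a_{k+1}$
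meets the first alternative unless $v'=a_{k-1}$, in which case it is matched by
$a_{k-1}\to a_k$. So $R$ is reflexive and symmetric and satisfies the clauses.
Yet it relates $a_0$, which is won by $0$, to $c$, which is won by $1$.
\end{remark}

The proof in~\cite{CKW11} has a by-product: it recovers winning strategies from
a solved quotient. For memoryless strategies this is also available directly,
by a standard lifting that steers towards an exit much as in~\cite{CKW11}
(see also~\cite{KMMF22}). We include it for completeness.

For a stuttering bisimulation $R$, the \emph{quotient} $\game/R$ has the classes
as vertices, with the priorities and owners given by (S1). It has an edge
$C\to D$ for $D\neq C$ if $\game$ has an edge from $C$ into $D$, and a loop
$C\to C$ if some play stays in $C$. Every class has a successor, because a play
starting in it either stays or leaves.

Let $\sigma$ be a memoryless strategy for $i$ in $\game/R$, extended arbitrarily
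to all classes of $i$. For a vertex $v$ in such a class $C$, define
$\hat\sigma(v)$ as follows. If $\sigma(C)=C$, it is a successor of $v$ in $C$,
which exists by (S2). Otherwise it is the second vertex of a shortest path from
$v$ through $C$ into $\sigma(C)$, which exists by (S3).

\begin{proposition}\label{prop:lift}
If $\sigma$ is winning from a class in $\game/R$, then $\hat\sigma$ is winning
from every vertex of that class in $\game$.
\end{proposition}
\begin{proof}
Let $p$ be a play from such a vertex that is consistent with $\hat\sigma$.
Replace each maximal finite stretch of $p$ within a class $C$ by $C$, and an
infinite stretch by $C,C,\dots$. The result is a play $q$ of $\game/R$ with the
same winner as $p$. Suppose $p$ visits a class $C$ of player $i$. If
$\sigma(C)=C$, it stays there. Otherwise its distance through $C$ to $\sigma(C)$
drops with every move, so it leaves $C$ for $\sigma(C)$. Thus $q$ is consistent
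with $\sigma$, and $i$ wins $q$ and $p$. \qed
\end{proof}
By memoryless determinacy of $\game/R$, solving the quotient therefore gives the
winner of every vertex of $\game$, together with a memoryless winning strategy.

\section{Governed Stuttering Bisimilarity}
\label{sec:governed}

Governed stuttering bisimulation~\cite{CKW12,CKW18} allows a class to contain
vertices of both players. Given an equivalence on $V$ and a vertex $v$ in a
class $C$, we say that player $i$ \emph{forces divergence} from $v$ if $i$ has a
memoryless strategy under which all plays from $v$ stay in $C$. Player $i$
\emph{forces} a class $D\neq C$ from $v$ if $i$ has a memoryless strategy under
which all plays from $v$ leave $C$, with their first vertex outside $C$ in $D$.

\begin{definition}
An equivalence relation on $V$ is a \emph{governed stuttering bisimulation} if
each of its classes $C$ satisfies the following conditions.
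\begin{description}
\item[(G1)] All vertices of $C$ have the same priority.
\item[(G2)] A player who forces divergence from some vertex of $C$ does so from
  every vertex of $C$.
\item[(G3)] If $u\in C$ has an edge into a class $D\neq C$, then $\owner(u)$
  forces $D$ from every vertex of $C$.
\end{description}
Vertices related by such a relation are \emph{governed stuttering bisimilar}.
\end{definition}

\begin{theorem}\label{thm:governed}
Governed stuttering bisimilarity is strictly finer than winner equivalence.
\end{theorem}
\begin{proof}
We repeat the proofs of Lemma~\ref{lem:plays} and Theorem~\ref{thm:main}, with
$\phi_0$ and $\phi_1$ memoryless and with (G1) in place of (S1). Only the way a
round is carried out changes. Let $p^0$ and $p^1$ end in vertices $x_0$ and
$x_1$ of a class $C$, and call a play from $x_i$ that is consistent with
$\phi_i$ an \emph{$i$-continuation}. We need a $0$-continuation and a
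$1$-continuation that both stay in $C$, or that both first leave $C$ for the
same class.

From any vertex, two strategies of opposite players have a common consistent
play. In particular, whatever player $i$ forces from $x_{1-i}$ happens on some
$(1-i)$-continuation.

Suppose that, for some $i$, all $i$-continuations stay in $C$. Then $i$ forces
divergence from $x_i$, and by (G2) from $x_{1-i}$. So some $(1-i)$-continuation
stays in $C$ as well.

Otherwise, choose for each $i$ an $i$-continuation that leaves $C$, doing so
first by an edge from a vertex $u_i$ into a class $D_i$.
\begin{enumerate}
\item If $\owner(u_i)=i$ for some $i$, then $i$ forces $D_i$ from $x_{1-i}$ by
  (G3). So some $(1-i)$-continuation also first leaves $C$ for $D_i$.
\item If $\owner(u_0)=1$ and $\owner(u_1)=0$, then by (G3) player $1$ forces
  $D_0$ and player $0$ forces $D_1$, both from $x_0$. A common play of the two
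  forcing strategies shows that $D_0=D_1$. \qed
\end{enumerate}
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

That stuttering equivalent vertices of a finite parity game have the same winner
follows from a single construction of two plays, whose two cases are the
divergence clause and the transfer clause of the definition. The target
selection, the orderings and the translated strategy of~\cite{CKW11} all
disappear, and finite and infinite paths need no separate lemmas. The governed
case takes one short case distinction more. In contrast to~\cite{CKW18}, it
needs neither a quotient nor the fact that the union of all governed stuttering
bisimulations is an equivalence.

The argument identifies winners without producing strategies. For stuttering
quotients these are supplied by Proposition~\ref{prop:lift}; we have not
addressed the corresponding construction for governed quotients.

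\end{document}
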